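# Random Labels Make the Graphlet Spectrum Complete at Near-Logarithmic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphlet spectrum records the number and relative position of labeled $k$-vertex subgraphs. Without labels it can fail to determine an $n$-vertex graph even when $k$ is close to $n/2$. We show that a few random bits per vertex change this for every graph. Suppose the vertices of an arbitrary graph receive independent uniform labels from an alphabet of size at least $C\log n\log\log n$. Then, with high probability, the spectrum of all labeled graphlets on $O(\log n\,(\log\log n)^3)$ vertices determines the labeled graph. With at least $2^{(\log n)^{2/3}}$ labels, $\lceil 8\log n\rceil$ vertices suffice. The graph may be directed and weighted, and none of its edges is changed. Both resources are nearly optimal in the worst case, even for labels chosen by design. With $o(\log n/\log\log n)$ labels no polylogarithmic order suffices, and with up to $n^{1-\varepsilon}$ labels the order must still be $\Omega_\varepsilon(\log n)$.

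## 1. Introduction

A graph kernel can only use the information that its features retain, so a basic question about any feature map is whether the graph can be recovered from it (Gärtner et al., 2003). Kondor et al. (2009) designed the graphlet spectrum to retain two kinds of information that earlier features lost: the relative position of subgraphs, and vertex labels. Their experiments showed that it is useful, but left open how much of a graph it captures.

For unlabeled graphs the worst case is discouraging, since graphlets of linear size can be necessary. Logarithmic size is enough for a uniformly random graph. That gives no guarantee for graphs with repeated parts, hubs or local symmetries.

In this paper we show that labels close this gap. For *every* graph, and almost every labeling with $(1+o(1))\log\log n$ bits per vertex, labeled graphlets on $(\log n)^{1+o(1)}$ vertices determine the labeled graph. Neither the leading constant in the number of bits nor the exponent in the graphlet size can be lowered. At this alphabet size a typical label is shared by $n^{1-o(1)}$ vertices, and the labeled graph may still have exponentially many automorphisms. All logarithms are to base 2.

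## 2. Invariants of labeled graphs

A graph $\mathcal G$ on a set $V$ of $n$ vertices is given by a matrix $A$, whose entries we call **types**. For $u\ne w$, the type $A(u,w)$ records the presence, weights and labels of the edges from $u$ to $w$ and from $w$ to $u$. It therefore determines $A(w,u)$. The diagonal type $A(u,u)$ records the label of $u$. Diagonal types are always distinct from off-diagonal types. We write $A_t(u,w)$ for the indicator of $A(u,w)=t$.

Given a further labeling $\xi$ of $V$, the graph $\mathcal G^\xi$ is obtained by appending $\xi(u)$ to each $A(u,u)$.

### 2.1. The spectrum and pattern counts

For a labeled graphlet $g$ on $k$ vertices and $\sigma\in\mathbb S_n$, let $f_g(\sigma)$ indicate that $(\sigma(n),\dots,\sigma(n-k+1))$ is an induced copy of $g$. The **graphlet spectrum of order $k$** consists of the matrices

$$\widehat q_{g,g'}(\lambda)=\widehat f_g(\lambda)^\dagger\,\widehat f_{g'}(\lambda),\qquad \widehat f(\lambda)=\sum_{\sigma\in\mathbb S_n}f(\sigma)\rho_\lambda(\sigma).$$

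Here $g,g'$ range over all labeled $k$-vertex graphlets, and $\rho_\lambda$ over Young's orthogonal representations.

A **pattern** is a finite set $Y$ of nodes with a list of typed edges $(y,z,t)$. A **homomorphism** is a map $x\colon Y\to V$, not necessarily injective, with $A(x_y,x_z)=t$ for every edge. The **count** of the pattern is the number of homomorphisms.

Two $n$-vertex graphs are **$k$-equivalent** if every pattern with at most $k$ nodes has the same count in both. For $k\le n$, inclusion–exclusion shows that this amounts to having the same number of induced copies of each $k$-vertex graphlet (see Lovász, 2012, Chapter 5).

**Proposition 1** *Two $n$-vertex graphs with the same spectrum of order $k$ are $k$-equivalent. Two $2k$-equivalent graphs have the same spectrum of order $k$.*

**Proof.** At the trivial representation, $\widehat q_{g,g}$ is the square of the non-negative number $\sum_\sigma f_g(\sigma)$. This gives the number of copies of $g$. For the second statement, write

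$$\widehat q_{g,g'}(\lambda)=\sum_\tau\rho_\lambda(\tau)\sum_\sigma f_g(\sigma)f_{g'}(\sigma\tau).$$

For fixed $\tau$, each term of the inner sum inspects at most $2k$ vertices. ■

### 2.2. Earlier work on completeness

Recovering a graph from its $k$-vertex subgraphs is the reconstruction problem of Kelly (1957). For every $\varepsilon>0$, Nýdl (1992) found arbitrarily large non-isomorphic simple graphs that are $\lfloor(1-\varepsilon)n\rfloor$-equivalent. For directed graphs even $k=n-1$ can fail (Stockmeyer, 1977). On the positive side, Müller (1976) showed that $k=(1/2+\varepsilon)n$ suffices for almost every graph, and Farhadian (2018) showed that $k=3\log n$ does. Grochow and Urisman (2026) give a recent account from the viewpoint of polynomial invariants.

Random labels appear in *shotgun assembly* (Mossel & Ross, 2019), where a labeled graph is rebuilt from the neighborhoods of its vertices. Thresholds are known for particular host graphs, such as lattices (Ding & Liu, 2023) and hypercubes (Przykucki et al., 2022). In our setting the host graph is arbitrary and unknown, and a graphlet may be far smaller than a single neighborhood.

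Random node features also make graph neural networks more expressive (Abboud et al., 2021; Sato et al., 2021). Those arguments use features that serve as distinct identifiers, either globally or within neighborhoods of bounded degree. Smoothed analysis of graph isomorphism (Anastos et al., 2025) also starts from an arbitrary graph, but it perturbs the edges.

## 3. Completeness under random labels

The following two theorems are the main results of the paper.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $\mathcal G$ be any graph on $n$ vertices. Let the labels $\xi(u)$ be independent discrete random variables, none of which takes any value with probability above $1/L$. Suppose that $k\le n$ and that either*

*(a) $L\ge C\log n\log\log n$ and $k\ge C\log n\,(\log\log n)^3$, or*

*(b) $L\ge 2^{(\log n)^{2/3}}$ and $k\ge 8\log n$.*

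*Then, with probability at least $1-1/n$, every graph that is $k$-equivalent to $\mathcal G^\xi$ is isomorphic to it. In particular, the graphlet spectrum of order $k$ determines $\mathcal G^\xi$ among all labeled $n$-vertex graphs.*

The competing graph and its labels are unrestricted, and may depend on $\xi$.

**Theorem 2** *For every $\varepsilon>0$ there is a $c>0$ such that the following holds for all sufficiently large $n$. Let $k$ and $L$ be positive integers with either*

*(a) $L\le n^{1-\varepsilon}$ and $k\le c\log n$, or*

*(b) $(2k+1)^{L+1}\le n^{1/3}$.*

*Then there is a simple graph $\mathcal G$ on $n$ vertices with the following property. For every labeling $\xi$ by $\{1,\dots,L\}$ there are a simple graph $\mathcal H\not\cong\mathcal G$ and a labeling $\eta$ such that $\mathcal G^\xi$ and $\mathcal H^\eta$ have the same spectrum of order $k$.*

Theorem 1 comes from a deterministic criterion. For a type $t$ and a diagonal type $d$, let

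$$h_{t,d}(u)=\#\{w: A(u,w)=t,\ A(w,w)=d\}.$$

The **color** $\kappa(u)$ is the vector of all these numbers modulo 2. Taking $t=d$ shows that the color determines the label. Induced subgraphs always inherit their colors from the whole graph.

For two vertices $u,v$ put

$$\Delta(u,v)=\{w: A(u,w)\ne A(v,w)\}.$$

A set $X\subseteq V$ is **closed** if $\Delta(u,v)\subseteq X$ whenever $u,v\in X$ have the same color. The **closure** $\mathrm{cl}(S)$ is the smallest closed set containing $S$.

**Definition 1** *A graph is **$(K,M)$-tame** if $|\mathrm{cl}(S)|\le M$ for every set $S$ of at most $K+1$ vertices.*

**Theorem 3** *Let $K,M$ be positive integers with $K+1\le M$ and $K(M+1)<2^{K-1}$, and put*

$$r=2M+\min\bigl\{2M^2,\ \lfloor\log(2n^{K+1}M^M)\rfloor\bigr\}.\tag{1}$$

*If $\mathcal G$ is a $(K,M)$-tame graph on $n$ vertices and*

$$k\ge 7\log n+(4r+2)\log(2M)+2,\tag{2}$$

*then every graph that is $k$-equivalent to $\mathcal G$ is isomorphic to $\mathcal G$.*

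We first derive Theorem 1 from Theorem 3. Theorem 3 is proved in Section 4, and Theorem 2 in Section 5.

### 3.1. Random labels give tame graphs

**Proposition 2** *Let $K\ge1$, let $M\ge2(K+1)$ be a multiple of 4, and let $L\ge64M$. For labels as in Theorem 1, the probability that $\mathcal G^\xi$ is not $(K,M)$-tame is at most $n^{K+2}(64M/L)^{M/4}$.*

**Proof.** We may assume $M<n$. In this proof "label" means the value of $\xi$. The sets $\Delta(u,v)$ do not depend on $\xi$.

*Pairs with a large difference.* Fix $u,v$ with $|\Delta(u,v)|>M$. For a set $E$ of off-diagonal types, let $D$ consist of the vertices $w$ for which exactly one of $A(u,w)$ and $A(v,w)$ lies in $E$. A uniformly random $E$ puts each member of $\Delta(u,v)\setminus\{u,v\}$ in $D$ with probability $1/2$. So we can fix $E$ with $|D|\ge s:=M/2$.

If $\kappa(u)=\kappa(v)$, then summing $h_{t,d}(u)+h_{t,d}(v)$ over $t\in E$ shows that every label occurs an even number of times in $D$.

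Choose $s$ vertices of $D$ and condition on all other labels. This fixes the set $R$ of labels that must occur an odd number of times on the chosen vertices. The event is impossible unless $|R|\le s$. Expose the $s$ labels in order. At least half of them must lie in $R$ or repeat an earlier one. Hence

$$\Pr[\kappa(u)=\kappa(v)]\le 2^s(2s/L)^{s/2}=(4M/L)^{M/4}.$$

*Large closures.* Now suppose that $|\Delta(u,v)|\le M$ for all pairs of equal color, but that $|\mathrm{cl}(S)|>M$ for some $S$ of size $K+1$. Build a list $x_1,x_2,\dots$, starting with $S$ and processing entries in order. If $x_i$ has the same color as some earlier entry, choose one such entry $x_j$ and append the unlisted vertices of $\Delta(x_i,x_j)$. Each batch of vertices is listed in a fixed order of $V$.

Since $\Delta(u,w)\subseteq\Delta(u,v)\cup\Delta(v,w)$, a fully processed list would be closed. So the length eventually exceeds $M$. Stop as soon as it does, at a length $\ell\le2M$.

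If $\kappa(u)=\kappa(v)$, no label occurs exactly once in $\Delta(u,v)$. Indeed, a single occurrence at $w$ would give $h_{t,d}(u)-h_{t,d}(v)=1$ for $t=A(u,w)$ and $d=A(w,w)$. Thus every listed vertex outside $S$ shares its label with another listed vertex. At least $(\ell-K-1)/2\ge\ell/4$ entries therefore repeat an earlier label.

For each such entry, record a pointer to an earlier position with the same label. If the entry was processed with a partner $x_j$, use that position and flag the pointer. The set $S$ and this record determine the list, without reference to $\xi$.

There are at most $\binom{\ell}{p}(2\ell)^p$ records with $p$ pointers. The label equalities demanded by any one of them hold with probability at most $L^{-p}$. For fixed $S$ and $\ell$, the total probability is at most

$$2^\ell(4M/L)^{\ell/4}\le(64M/L)^{M/4}.$$

Summing over $u,v$ in the first case and over $S,\ell$ in the second proves the claim, because $n^2+Mn^{K+1}\le n^{K+2}$. ■

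**Proof of Theorem 1.** Take $K=\lceil2\log\log n\rceil$.

In case (a), take $M=4(K+3)\lceil\log n\rceil$. For large $C$ we have $64M/L\le1/2$. By (1), $r=O(\log n\,(\log\log n)^2)$. The right side of (2) is therefore $O(\log n\,(\log\log n)^3)$.

In case (b), take $M=8(K+3)\lceil(\log n)^{1/3}\rceil$. For large $n$ we have $64M/L\le2^{-(\log n)^{2/3}/2}$. Since $r=O(M^2)$, the right side of (2) is $(7+o(1))\log n$.

In both cases $K(M+1)<2^{K-1}$ for large $n$, and Proposition 2 bounds the failure probability by $1/n$. Theorem 3 now applies to $\mathcal G^\xi$. ■

## 4. Recovering a tame graph

Throughout this section $\mathcal G,K,M,r,k$ are as in Theorem 3, and $\mathcal H$ is $k$-equivalent to $\mathcal G$. Put $e=4r+2$. Tameness gives $|\Delta(u,v)|\le M$ whenever $u$ and $v$ have the same color in $\mathcal G$.

The proof has four steps. We show that the two graphs agree on patterns with prescribed colors, and then on the closures of small sets. Next we match their coarsest equitable partitions. Finally we match the small pieces that these partitions leave undetermined.

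### 4.1. Counting colored patterns

A **colored pattern** is a loopless pattern $F$ with a color $P_y$ prescribed for each node. Its homomorphisms must satisfy $\kappa(x_y)=P_y$. Let $a_F(P)$ be its count in $\mathcal G$ minus its count in $\mathcal H$, and put $\|a_F\|_1=\sum_P|a_F(P)|$.

A color depends on a whole row of $A$, so no single small graphlet reveals it. We use a divisibility argument familiar from integer polynomials: a zero of high order at $1$ forces the value at $-1$ to be divisible by a high power of 2 (see, e.g., Boyd, 1997).

**Proposition 3** *If $F$ has $v\le k$ nodes and $\|a_F\|_1<2^{k-v+1}$, then $a_F=0$.*

**Proof.** Let $I$ be the finite set of index pairs $(t,d)$ that occur in the two graphs. Then $a_F$ is a function on $\mathbb F_2^{Y\times I}$. For $J\subseteq Y\times I$ put $Z(x)=\sum_{(y,i)\in J}h_i(x_y)$. The Fourier coefficient of $a_F$ at $J$ is the difference, between the two graphs, of

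$$\sum_x(-1)^{Z(x)}=\sum_{j\ge0}(-2)^j\sum_x\binom{Z(x)}{j},$$

where $x$ ranges over the homomorphisms of the uncolored pattern $F$.

The number $\sum_xZ(x)^j$ is a sum of counts of patterns with $v+j$ nodes. So the terms with $j\le k-v$ cancel, and the Fourier coefficient is divisible by $2^{k-v+1}$. Its absolute value is at most $\|a_F\|_1$, so it is zero. This holds for every $J$. ■

The trivial bound $\|a_F\|_1\le2n^v$ would cost $\log n$ graphlet vertices per node. For a minimal counterexample the norm is much smaller.

**Proposition 4** *Every colored pattern with at most $e$ edges has the same count in $\mathcal G$ and $\mathcal H$.*

**Proof.** Proposition 3 applies to a single node, so the color classes have the same sizes in both graphs. Counts are multiplicative over connected components. If the claim fails, choose a connected $F$ with $a_F\ne0$ that has the fewest edges, say $f$, and subject to this the most nodes, say $v$. Then $1\le f\le e$ and $v\le f+1$.

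Let $D$ be the largest value of $\max\{1,|\Delta(u,u')|\}$ over pairs of equal color in either graph. Put $j=\lfloor(f-1)/2\rfloor$. The moment

$$\sum_{\kappa(u)=\kappa(u')}|\Delta(u,u')|^j$$

is a sum of colored counts with $2j<f$ edges, so it is the same in both graphs. Hence $D^j\le n^2M^j$. Since $D\le n$ and $f-1\le2j+1$,

$$D^{f-1}\le n^5M^f.\tag{3}$$

Let $\bar A_t(u,w)$ be the average of $A_t(u',w)$ over the vertices $u'$ with the color of $u$. In either graph,

$$\sum_w|A_t(u,w)-\bar A_t(u,w)|\le D.\tag{4}$$

Choose a rooted spanning tree of $F$ and write its edges as pointing away from the root. Set aside one tree edge at the root. On every other tree edge, replace the factor $A_t$ in the colored count by $A_t-\bar A_t$. Call the result the centered count.

Expand these differences. Each term other than the original count is, up to sign and division by class sizes, the colored count of a pattern $F'$. This pattern arises by detaching some tree edges from their parent nodes and giving each a new parent of the same color.

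The pattern $F'$ has $f$ edges, more than $v$ nodes, and no isolated node. If it is connected, then $a_{F'}=0$ by the choice of $v$. Otherwise each component has fewer than $f$ edges, and again $a_{F'}=0$. Therefore $a_F(P)$ is also the difference of the centered counts.

Now sum their absolute values over all colorings $P$. Bound the uncentered factors by 1, and apply (4) from the leaves upward. The two ends of the edge set aside contribute $n^2$. By (3),

$$\|a_F\|_1\le2n^2D^{v-2}\le2n^7M^e.$$

By (2) this is less than $2^{k-e}\le 2^{k-v+1}$. Proposition 3 gives $a_F=0$, a contradiction. ■

### 4.2. Local types

An **expression of degree at most $d$** is a formal real linear combination of colored patterns, each with at most $d$ edges and the same ordered list of distinct root nodes. In either graph it defines a function of the images of the roots, by counting homomorphisms.

Multiplying expressions by gluing their roots adds their degrees. Summing over a root does not increase the degree. By Proposition 4, an expression of degree at most $e$ has the same total sum in both graphs.

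The **local type** of a tuple $S=(s_0,\dots,s_K)$ is the isomorphism class of the colored graph induced on $\mathrm{cl}(S)$, with the entries of $S$ marked in order. Repeated entries are allowed.

**Proposition 5** *The graph $\mathcal H$ is $(K,M)$-tame. Every real function of the local type is given, on both graphs, by a single expression of degree at most $r$.*

**Proof.** We use a standard interpolation fact, closely related to the counting argument of Müller (1977). On any set of $N$ distinct vectors, every real function is a linear combination of products of at most $\lfloor\log N\rfloor$ indicators of the form "coordinate $i$ equals $t$".

To prove it, take a non-constant coordinate and let $\chi$ indicate its least frequent value. By induction, represent the function $\phi$ by such a combination $g$ on the vectors with $\chi=0$. Then write $\phi=g+\chi(\phi-g)$. The factor $\phi-g$ need only be represented on at most $N/2$ vectors, so induction applies again.

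Call a colored graph $R$ with $K+1$ marks **generated** if it is the closure of its marks. Suppose $R$ is generated and has at most $M+1$ vertices. List the marks first, with repetitions. Then list the other vertices so that each vertex $z$ lies in $\Delta(y,y')$ for two earlier vertices of equal color. Let $F_R$ be the colored pattern with one node per list entry, rooted at the marks, that keeps only the two typed edges $yz$ and $y'z$ for each later vertex $z$.

This pattern has at most $2M$ nodes and $2M$ edges. It has at most $n^{K+1}M^M$ homomorphisms into $\mathcal G$, and by Proposition 4 equally many into $\mathcal H$.

Whether a homomorphism $x$ is an induced embedding of $R$ depends only on the vector of types $(A(x_y,x_z))_{y<z}$. This includes injectivity, because diagonal types detect equality. The vector has at most $2M^2$ coordinates. It takes at most $2n^{K+1}M^M$ values over the two graphs together. Using either all coordinates or the interpolation fact, we obtain an expression of degree at most $r$ for $\mathrm{emb}_R(S)$, the number of induced colored embeddings of $R$ that send the marks to $S$.

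Every such embedding has its image in $\mathrm{cl}(S)$. So if $R$ has $M+1$ vertices, $\mathrm{emb}_R$ vanishes on $\mathcal G$. It is non-negative and has the same total on $\mathcal H$, so it vanishes there too. Any closure with more than $M$ vertices contains such an $R$, obtained by adding one vertex at a time. Hence $\mathcal H$ is tame.

Finally, $\mathrm{emb}_R(S)$ depends only on the local type $R'$ of $S$. Let $R$ and $R'$ range over the local types that occur, ordered by size. The resulting matrix is triangular with non-zero diagonal. The functions $\mathrm{emb}_R$ therefore span all functions of the local type. ■

### 4.3. Recovering the equitable partition

A partition that refines the colors is **equitable** if, for all parts $O,O'$ and types $t$, the number

$$c_t(O,O')=\#\{w\in O':A(u,w)=t\}$$

is the same for every $u\in O$. The coarsest equitable partition is found by **color refinement**, which repeatedly splits parts according to these numbers. We call its parts **cells**.

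Let $\mathrm{cl}^*$ be the closure defined with "same cell" in place of "same color". Then $\mathrm{cl}^*(S)\subseteq\mathrm{cl}(S)$.

For a rooted colored tree $T$, let $\phi_T(u)$ count the homomorphisms that send the root to $u$. The span of these functions contains the color indicators, and is closed under products and under each matrix $A_t$. It therefore consists of the functions that are constant on the parts of some equitable partition. In particular, it contains the indicator of every cell (cf. Dvořák, 2010).

The trees needed for this may be very large. The next two propositions replace them by expressions of degree $r$. All tree edges $(y,z)$ point from parent to child.

**Proposition 6** *Let $T$ be a finite rooted tree with a color assigned to each node. Let $\mu$ be a probability distribution on color-respecting maps $T\to V(\mathcal G)$. Suppose that for every $x$ in its support and every edge $(y,z)$,*

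$$\Pr_{x'\sim\mu}\bigl[x_z\in\Delta(x_y,x'_y)\bigr]\ge\tfrac12.\tag{5}$$

*Then there are $K$ maps in the support whose images all lie in $\mathrm{cl}(S)$, where $S$ is the tuple of their root images. The same holds with cells and $\mathrm{cl}^*$ in place of colors and $\mathrm{cl}$.*

**Proof.** Order the nodes with parents before children. Call $z$ *new* for $x$ if $x_z$ differs from all earlier values of $x$. Draw $x^1,\dots,x^K$ independently from $\mu$.

Condition on $x^i$. Let $z$ be a non-root node among its first $M+1$ new nodes, with parent $y$. By (5), the probability that no $j\ne i$ satisfies $x^i_z\in\Delta(x^i_y,x^j_y)$ is at most $2^{-(K-1)}$. Since $K(M+1)<2^{K-1}$, there is an outcome in which such a $j$ exists for all these $i$ and $z$.

Let $X$ be the closure of the root images in this outcome, so $|X|\le M$. We show by induction on $z$ that every $x^i_z$ lies in $X$. This is clear if $z$ is the root or is not new for $x^i$. Otherwise, all earlier values of $x^i$ lie in $X$, so $z$ is among its first $M+1$ new nodes. Then $x^i_z\in\Delta(x^i_y,x^j_y)\subseteq X$ for some $j$. ■

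**Proposition 7** *The indicator of each cell of $\mathcal G$ is given on $\mathcal G$ by a one-root expression of degree at most $r$.*

**Proof.** Let $a\in\mathbb R^V$ be orthogonal to all such expressions. It suffices to show that $a$ is orthogonal to every $\phi_T$. Suppose not, and take a smallest tree $T$ with $\langle a,\phi_T\rangle\ne0$.

Choose an arbitrary function $b_z\colon V\to\mathbb R$ for each non-root node $z$, and put

$$\phi_T^b(u)=\sum_x\prod_{(y,z,t)\in T}\bigl(A_t(x_y,x_z)-b_z(x_z)\bigr).$$

The sum is over color-respecting maps that send the root to $u$. In the expansion, choosing a factor $b_z$ disconnects the subtree at $z$. So every term other than $\phi_T$ is a constant multiple of $\phi_{T'}$ for a smaller tree $T'$. Hence

$$\langle a,\phi_T^b\rangle=\langle a,\phi_T\rangle\ne0\qquad\text{for every }b.\tag{6}$$

*A reference map with a small closure.* For a distribution $\mu$ on color-respecting maps, let $\Gamma(\mu)$ be the set of those maps $x$ that satisfy (5) on every edge.

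This set is not empty. Take $b_z(w)\in\{0,1\}$ to be a most likely value of $A_t(x'_y,w)$ for $x'\sim\mu$. By (6), some map $x$ makes every factor non-zero, and this map lies in $\Gamma(\mu)$.

Associate with $\mu$ the set of all distributions supported on $\Gamma(\mu)$. This correspondence on a finite-dimensional simplex has non-empty convex values. Its graph is closed, because (5) is a closed condition on $\mu$. By the fixed point theorem of Kakutani (1941), some $\mu$ is supported on $\Gamma(\mu)$. Proposition 6 then gives a $K$-tuple $S^0$ and a color-respecting map $x^0$ with image in $X=\mathrm{cl}(S^0)$.

*Summing over its copies.* For each induced colored embedding $\psi$ of $X$ into $\mathcal G$, put $b^\psi_z(w)=A_t(\psi(x^0_y),w)$, where $(y,z,t)$ is the edge entering $z$. Define

$$\Phi(u,S)=\sum_{\psi:\ \psi(S^0)=S}\phi_T^{b^\psi}(u).$$

Every $\psi$ in this sum has its image in $\mathrm{cl}(S)$. Every map $x$ with a non-zero contribution satisfies $x_z\in\Delta(x_y,\psi(x^0_y))$ on each edge, so its image lies in $\mathrm{cl}(u,S)$. Thus $\Phi$ depends only on the local type of $(u,S)$.

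By Proposition 5, $\sum_S\Phi(\cdot,S)$ is an expression of degree at most $r$. By (6), its inner product with $a$ is $\langle a,\phi_T\rangle$ times the number of embeddings $\psi$. This is non-zero, a contradiction. ■

We now transfer the partition to $\mathcal H$ by positivity, as in the theory of graph algebras (Freedman et al., 2007).

**Proposition 8** *There is a bijection between the cells of $\mathcal G$ and those of $\mathcal H$ that preserves sizes, colors and all the numbers $c_t(O,O')$.*

**Proof.** Let $p_O$ be the expression for the cell $O$ given by Proposition 7, and let $\chi_O$ indicate its color. The expressions

$$p_O^2-p_O,\qquad \sum_Op_O-1,\qquad p_O(1-\chi_O),\qquad p_O\bigl(A_tp_{O'}-c_t(O,O')\bigr)$$

vanish on $\mathcal G$ and have degree at most $2r+1$. Their squares have degree at most $e$, so they sum to zero on $\mathcal H$. Hence the expressions vanish on $\mathcal H$.

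On $\mathcal H$, the $p_O$ are therefore the indicators of an equitable partition with the same colors and parameters. Summing $p_O$ shows that the sizes agree.

Color refinement never splits a part of an equitable partition, and its action on the parts depends only on their colors and parameters. It separates all the parts in $\mathcal G$, so it does so in $\mathcal H$. Thus the parts are the cells of $\mathcal H$. ■

From now on, corresponding cells have the same name.

### 4.4. Matching the remaining pieces

An equitable partition need not determine a graph. To describe what is missing, we use a version of the flipped graph of Kiefer et al. (2015).

Call a pair $(u,w)\in O\times O'$ **exceptional** if at most half of the pairs in $O\times O'$ have its type. This relation is symmetric, and we call its connected components **pieces**. The following facts hold in both graphs.

1. By equitability, a type has the same frequency in each row and each column of a block $O\times O'$. So the number of exceptional partners that $u\in O$ has in $O'$ depends only on the common parameters.
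2. Consequently, all pieces that meet $O$ meet the same set $\mathcal K(O)$ of cells. This set is the same in both graphs.
3. Two vertices in different pieces have the strict majority type of their block. This type is the same in both graphs.
4. If $u,v$ lie in one cell and $w\in\Delta(u,v)$, then $(u,w)$ or $(v,w)$ is exceptional. So $\mathrm{cl}^*(S)$ lies in the union of the pieces that meet $S$.

By fact 3, it remains to match the pieces of the two graphs by isomorphisms that preserve the names of cells. Local types record only colors, so we need a way to recover these names.

**Proposition 9** *Let $\psi\colon X\to X'$ be an isomorphism between the colored graphs induced on closed sets of $\mathcal G$ and $\mathcal H$. Then $\psi$ induces a bijection $\theta$ from the cells meeting $X$ to the cells meeting $X'$. If a set $\mathcal K$ of cells meeting $X$ satisfies $\theta\mathcal K=\mathcal K$, then $\theta$ fixes every member of $\mathcal K$.*

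**Proof.** Suppose $u,v\in X$ are together at some round of color refinement. Whether they separate in the next round depends only on the types from $u$ and $v$ to $\Delta(u,v)\subseteq X$, and on the current partition of that set. By induction, refinement of the colored graph on $X$ is the restriction of refinement of $\mathcal G$. The same holds for $X'$ and $\mathcal H$. This gives the bijection $\theta$, which preserves colors.

For cells $O_1,O_2$ of equal color and any cell $O$, put

$$d_t(O_1,O_2;O)=c_t(O_1,O)-c_t(O_2,O).$$

If $O_1$ and $O_2$ meet $X$, this difference can be computed inside $X$. It is therefore zero unless $O$ meets $X$, and in that case

$$d_t(\theta O_1,\theta O_2;\theta O)=d_t(O_1,O_2;O).\tag{7}$$

Regard $\theta$ as a partial injection on the finite set of cell names. Suppose $O_1,O_2$ lie on cycles of $\theta$ and $d_t(O_1,O_2;O)\ne0$. Iterating (7) shows that $\theta^jO$ is defined for every $j\ge0$. Thus $O$ also lies on a cycle.

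Merge the cells of each cycle into a single part, and leave the other cells unchanged. For a part $R$ of this new partition and a cell $O$ on a cycle, put

$$\delta(O)=\sum_{O'\subseteq R}d_t(O,\theta O;O').$$

If $R$ is a cell on no cycle, then $\delta(O)=0$ by the preceding paragraph. If $R$ comes from a cycle, then (7) gives $\delta(\theta O)=\delta(O)$. The values of $\delta$ telescope to zero around the cycle of $O$, so again $\delta(O)=0$.

The merged partition is therefore equitable. The cells already form the coarsest equitable partition, so every cycle has length one. Since $\mathcal K$ is a union of cycles, the claim follows. ■

**Proof of Theorem 3.** Fix a cell $O$. Call a tuple $S\in O^{K+1}$ in $\mathcal G$ *full* if $\mathrm{cl}^*(S)$ is the whole union of the pieces that meet $S$.

*Full tuples exist.* Build a rooted tree of depth at most $n$ whose nodes carry cells, with $O$ at the root. A node of depth less than $n$ carrying $O_1$ has as many children carrying $O_2$ as a vertex of $O_1$ has exceptional partners in $O_2$.

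Map the root to a vertex $u\in O$. Recursively map the children of each node bijectively to the exceptional partners of its image, respecting cells. The image of any such map is the piece of $u$.

Suppose $u,v\in O$ lie in different pieces, and take such maps $x,x'$ starting at them. On every edge $(y,z)$, the pair $(x_y,x_z)$ is exceptional. The pair $(x'_y,x_z)$ lies in the same block and is not exceptional. Hence $x_z\in\Delta(x_y,x'_y)$, and likewise $x'_z\in\Delta(x_y,x'_y)$. So $(u,v,\dots,v)$ is full.

If only one piece meets $O$, choose the root image and all the bijections independently and uniformly. By fact 1, each node then has a uniformly distributed image in its cell. The definition of an exceptional pair gives (5). Proposition 6 supplies $K$ vertices of $O$ whose closure $\mathrm{cl}^*$ is the piece. Repeating one entry gives a full tuple.

*Full tuples transfer to $\mathcal H$.* Multiply $p_O(s_0)$ by the indicator of a local type, and sum over all tuples. By Proposition 5 this expression has degree at most $2r$. So the tuples with first entry in $O$ can be matched between the two graphs, preserving local types.

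Let a full tuple $S$ be matched with $S'$, and let $\psi$ be an isomorphism of their marked closures. By Proposition 9, $\psi$ preserves the relation of lying in the same cell. Hence all entries of $S'$ lie in $O$, and $\psi$ maps $\mathrm{cl}^*(S)$ onto $\mathrm{cl}^*(S')$.

The first of these sets meets exactly the cells in $\mathcal K(O)$. By fact 4, the second meets no others. Since $\theta$ is injective, $\theta\mathcal K(O)=\mathcal K(O)$. Proposition 9 now shows that $\psi$ preserves cell names on $\mathrm{cl}^*(S)$.

It follows that $\psi$ preserves exceptional pairs there. Every vertex of $\mathrm{cl}^*(S)$ has all its exceptional partners in this set, and its image has equally many partners in $\mathcal H$. So $\psi$ maps each piece meeting $S$ isomorphically onto a piece of $\mathcal H$.

*Multiplicities agree.* Let $\alpha$ range over the isomorphism classes, with cell names, of pieces that meet $O$. Let $m_\alpha$ and $m'_\alpha$ be their multiplicities in $\mathcal G$ and $\mathcal H$.

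Every such piece of $\mathcal G$ meets a full tuple, so $m_\alpha\ge1$ implies $m'_\alpha\ge1$. If $m_\alpha\ge2$, consider the tuples $(u,v,\dots,v)$ with $u,v\in O$ in different pieces of class $\alpha$. They are matched injectively with tuples of the same kind in $\mathcal H$. All pieces of class $\alpha$ contain equally many vertices of $O$, so

$$m_\alpha(m_\alpha-1)\le m'_\alpha(m'_\alpha-1).$$

Thus $m_\alpha\le m'_\alpha$ for every $\alpha$. Since $O$ has the same size in both graphs, equality holds throughout.

Doing this once for each of the distinct sets $\mathcal K(O)$ matches all the pieces. By fact 3, the isomorphisms between matched pieces combine into an isomorphism $\mathcal G\to\mathcal H$. ■

## 5. Lower bounds

Two different obstructions give the two parts of Theorem 2. Vertices can encode high-order information through their neighborhoods in a small set, which forces large graphlets. They can also encode information through their degrees alone, which forces many labels.

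**Proof of Theorem 2.** It suffices to find a family of pairwise non-isomorphic simple graphs that is larger than the set of all spectra of all their labelings. Each spectrum can single out at most one member, so some member is singled out by none.

By Proposition 1, it is enough to bound the number of $2k$-equivalence classes. For labeled simple graphs, such a class is determined by the ordinary homomorphism counts of labeled graphs on at most $2k$ vertices. It is also determined by the numbers of connected labeled subgraphs on at most $2k$ vertices (Lovász, 2012, Chapter 5).

(a) Let $U$ be an independent set of $b=\lceil\log n\rceil+1$ vertices. Add an independent set of $n-b$ vertices with distinct neighborhoods in $U$. There are $\binom{2^b}{n-b}\ge2^{n-b}$ choices for the set of neighborhoods. Each isomorphism class arises at most $n^b$ times, so there are $2^{n-O(\log^2n)}$ or more classes.

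To count homomorphisms, first fix which nodes go to $U$, and where. The remaining nodes must be independent, and can be placed separately. The counts are therefore determined by the labels on $U$ and one further number for each label and each $W\subseteq U$ with $|W|\le2k$. This is the number of vertices outside $U$ that have the label and are adjacent to all of $W$.

If $c$ is small enough in terms of $\varepsilon$, there are at most $n^{\varepsilon/2}$ such sets $W$. The number of spectra is then at most

$$L^b(n+1)^{Ln^{\varepsilon/2}}=2^{o(n)}.$$

(b) Take the forests of stars on $n$ vertices. There is one for each integer partition of $n$, so there are at least $2^{\sqrt n}$ for large $n$. Their connected subgraphs are stars. There are at most $L(2k)^L$ labeled stars on at most $2k$ vertices, and each occurs at most $n^{2k}$ times.

The hypothesis implies $L\le\log n$. So the logarithm of the number of spectra is at most

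$$L(2k+1)^{L+1}\log n\le n^{1/3}\log^2n=o(\sqrt n).$$

In both cases the family is larger than the set of spectra. ■

## 6. Discussion

Theorems 1 and 2 locate the amount of label information at which small graphlets become complete for arbitrary graphs. For polylogarithmic order, $(1+o(1))\log\log n$ bits per vertex are necessary and sufficient. From the alphabet size in Theorem 1(a) up to $n^{1-\varepsilon}$ labels, the worst-case order is $(\log n)^{1+o(1)}$. From the alphabet size in Theorem 1(b) up to $n^{1-\varepsilon}$ labels, it is $\Theta_\varepsilon(\log n)$. The lower bounds hold for every labeling, so random labels are nearly as good in the worst case as designed ones.

The results also separate the two ingredients of the graphlet spectrum. With a full library of graphlets, relative position changes the required order by at most a factor of two. Labels change it from linear to nearly logarithmic. In the language of reconstruction, every large graph or digraph, with almost every coloring from the stated alphabets, is determined by its induced subgraphs of nearly logarithmic size.

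The guarantee concerns information rather than running time. It uses the full library, and direct enumeration takes $n^{O(k)}$ steps. Two independent labelings of one graph will usually have different spectra, so it does not give an isomorphism test for unlabeled graphs. With uniform labels it gives a random feature vector whose distribution is an isomorphism invariant, and a single sample of which determines the graph with high probability.

Two questions remain open. We do not know whether the factors of $\log\log n$ in Theorem 1(a) can be removed. For a fixed number $L$ of labels, Theorem 2 requires order $n^{\Omega(1/L)}$, and we do not know whether order $n^{O(1/L)}$ is sufficient.
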